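# Boosting Large-Margin Policies with Many Actions from Logged Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised learning, boosting learns any vote of base predictors with margin $\gamma$ from polynomially many examples. We determine what replaces this guarantee for logged bandit feedback with many actions. The target is a $K$-action policy that has margin $\gamma$ at every context and whose actions are covered by the logging policy. We do not assume that the rewards can be modeled. We show that $K^{O(1/\gamma)}$ examples suffice to compete with the target under arbitrary rewards, up to polynomial factors in the inverse accuracy, the inverse coverage and the log-size of the base class. We also prove that $K^{\Omega(1/\gamma)}$ examples are necessary, even if the target is always rewarded and every other action rarely is. Finally, we locate the number of predictors that the base learner must fit jointly. It is $\Theta(\gamma^{-1}\log K)$ if the target is always rewarded or has a constant reward gap, and $\gamma^{-2}\log K$, up to a logarithmic factor, for arbitrary rewards. The lower bounds assume that $\gamma\le1/100$ and that $K$ exceeds a fixed power of $1/\gamma$. They cover every black-box booster that uses at most $2^K$ examples and calls to an exact base learner fitting at most $K^{1/4}$ predictors at a time.

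## 1 INTRODUCTION

The theory of boosting rests on an assumption about the decision rule. If the correct label wins a weighted vote of base predictors by margin $\gamma$, then fitting one predictor at a time produces an accurate classifier, at a cost polynomial in $1/\gamma$ (Schapire & Freund, 2012).

In search and recommendation, the data record only the reward of an action chosen by an earlier policy. London et al. (2023) brought boosting to this setting with BOPL, which optimizes an importance-weighted estimate of a policy's value. The appeal of their approach is that a good policy may be simple even when the rewards are too complicated to regress on. Their analysis, however, bounds the empirical risk in terms of the ensemble weights that a run happens to produce. It leaves open the question that margin theory answers for classification: *if some large-margin ensemble is a good policy, can boosting find a policy that is as good, and at what cost?*

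We answer this question for large action sets. We assume that the target ensemble has margin $\gamma$ at every context, and that the logging policy covers its actions. We measure two resources. One is the number of logged examples. The other is the *order* of the base learner, meaning the number of base predictors that it fits jointly. A tree with $D$ splits, for example, has order $D$ over decision stumps. Table 1 summarizes the results.

| Rewards | Order required | Examples required |
|---|---|---|
| Only the target's action is ever rewarded (known) | $1$ | $\mathrm{poly}(K,1/\gamma)$ |
| The target is always rewarded, or has a reward gap | $\Theta(\gamma^{-1}\log K)$ | $K^{\Theta(1/\gamma)}$ |
| Arbitrary | $\tilde\Theta(\gamma^{-2}\log K)$ | $K^{\Theta(1/\gamma)}$ |

*Table 1: The cost of competing with a margin-$\gamma$ policy. Here the accuracy and gap are small constants, logging is uniform, the base class has size $2^{6K}$, $\gamma\le 1/100$, and $K\ge\gamma^{-C}$ for an absolute constant $C$. Boosters have order at most $K^{1/4}$ and use at most $2^K$ calls and examples. The tilde hides a factor $\log(\gamma^{-1}\log K)$. The two entries of the last row are attained by different base learners.*

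The first row is ordinary multiclass boosting, since each rewarded action is then a correct label. Our lower bound shows that this case is fragile. Let the target be rewarded every time, and let each other action be rewarded with probability at most $K^{-1/10}$. Then a booster can need $K^{\Omega(1/\gamma)}$ examples merely to improve on uniformly random actions, although $\mathrm{poly}(K,1/\gamma)$ examples suffice statistically. Changing the objective, translating the rewards or switching to reward regression cannot avoid this.

On the positive side, for a fixed margin the sample size is polynomial in $K$ and the order is logarithmic in $K$, with no assumption on the rewards. This may be unexpected. Selecting an action is a conjunction of $K-1$ comparisons, and approximating a general conjunction requires degree $\Omega(\sqrt K)$ (Nisan & Szegedy, 1994). We avoid this barrier with an identity that uses the uniqueness of the winner. The same identity gives a polynomial-time algorithm, with no oracle, for competing with linear policies that have a fixed Euclidean margin at every context.

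## 2 RELATED WORK

Agnostic boosting (Kanade & Kalai, 2009; Feldman, 2010; da Cunha et al., 2026) assumes a base learner that is weakly competitive with the target for every labeling. Boosting by multicalibration assumes weak learnability of the regression function (Globus-Harris et al., 2023). A margin on the target policy implies neither condition. The closest lower bound is that of Diakonikolas et al. (2021), who show that black-box boosting under Massart noise cannot reach the optimal binary error. Their weak learner is adversarial, whereas ours is an exact optimizer.

With two actions, our problem is classification with a noisy halfspace. It can be solved agnostically in time $\exp(\tilde O(1/\gamma))$ (Shalev-Shwartz et al., 2011), and without a margin it is cryptographically hard even under Massart noise (Diakonikolas et al., 2022). For several halfspaces, distribution-free algorithms are known for noiseless labels (Klivans & Servedio, 2008; Beygelzimer et al., 2019; Alman et al., 2026) and for one-sided errors (Kanade & Thaler, 2014). Tiegel (2024) proves hardness for intersections of halfspaces. Recent agnostic multiclass algorithms assume log-concave contexts and lose a factor depending on $K$ in the error (Diakonikolas et al., 2026). We know of no earlier distribution-free guarantee for arbitrary rewards whose cost is polynomial in $K$ at a fixed per-action margin.

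Several of our tools are borrowed. Amplifying a margin by a steep function of the scores appears in Klivans & Servedio (2008) and Kanade & Thaler (2014). Our first algorithm outputs transformation lists (Brill, 1995). Our second follows the route from approximation to agnostic learning of Kalai et al. (2008), and one step of its analysis adapts the truncation argument of Sherstov (2013). The lower bounds use interpolation at squares, as in the dual polynomial for OR (Špalek, 2008). They chain this construction across levels, in the spirit of lower bounds for ODD-MAX-BIT (Beigel, 1994; Thaler, 2016). Our setting adds two requirements: every score vector must have a unique winner, and the rewards of all $K$ actions must be hidden simultaneously.

## 3 PRELIMINARIES

There are $K\ge2$ actions. A context $x$ is drawn from an unknown distribution, and action $a$ yields a reward in $[0,1]$ with mean $r(x,a)$. The *value* of a policy is $V(\pi)=\mathbb E\sum_a\pi(a\mid x)r(x,a)$. Throughout, $\gamma,\tau\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$.

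### 3.1 Large-Margin Ensemble Policies

Let $\Phi$ be a class of $N$ base predictors $\phi:\mathcal X\to\{\pm1\}$. A *literal* is a base predictor or its negation. An *ensemble* assigns the scores

$$F_a(x)=\sum_{\phi\in\Phi}w_{a,\phi}\,\phi(x),\qquad \sum_{\phi}|w_{a,\phi}|\le1\ \text{ for each }a.$$

Equivalently, $F_a$ is the mean of a random literal with some distribution $\mu_a$. The ensemble has *margin* $\gamma$ if every context has an action $a^*(x)$ such that

$$F_{a^*(x)}(x)\ge F_a(x)+\gamma\quad\text{for all }a\ne a^*(x).$$

The target policy $\pi^*$ selects $a^*(x)$. We say that the target has *gap* $\Delta>0$ if $r(x,a^*(x))\ge r(x,a)+\Delta$ for all $x$ and $a\neq a^*(x)$. We call it *perfect* if $r(x,a^*(x))=1$ for all $x$. A perfect target may tie with other actions, as happens in multilabel problems.

### 3.2 Off-Policy Learning

The log consists of $n$ independent examples $(x_i,a_i,p_i,R_i)$. Here $a_i\sim\pi_0(\cdot\mid x_i)$, the propensity is $p_i=\pi_0(a_i\mid x_i)$, and $R_i$ is the observed reward. We require coverage of the target only: $\pi_0(a^*(x)\mid x)\ge\tau$ for all $x$. Our algorithms use the truncated inverse propensity scores

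$$\hat r_i(a)=\mathbf 1\{a=a_i,\ p_i\ge\tau\}\,R_i/p_i .$$

These are unbiased for $r(x,a)\mathbf 1\{\pi_0(a\mid x)\ge\tau\}$. Replacing $r$ by this function preserves the target's value, gap and perfection, and increases no policy's value. In proving upper bounds, we may therefore assume that $\hat r_i$ is unbiased for $r$.

### 3.3 Boosters and Base Learners

**Definition 1.** A *booster of order $D$* is a randomized procedure that sees $(a_i,p_i,R_i)_{i\le n}$ and makes adaptive calls to a base learner. In each call it submits a real-valued criterion on tuples $(\phi_1,\dots,\phi_D)\in\Phi^D$. The criterion may depend arbitrarily on the names of these predictors and on their values at $x_1,\dots,x_n$. The base learner returns an exact maximizer, breaking ties in a fixed order. The booster, and the policy that it outputs, can examine a context only through predictors that have been returned.

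There is no limit on the booster's computation, or on how it combines predictors. When $\Phi$ consists of stumps, the definition includes BOPL and boosted reward regression with optimally fitted trees of at most $D$ splits. Exhaustive search implements a call with $N^D$ evaluations of the criterion.

## 4 BOOSTING A LARGE-MARGIN POLICY

We give two algorithms. The first optimizes the estimated value directly and needs a gap or a perfect target. The second optimizes a concave surrogate and allows arbitrary rewards.

### 4.1 Deriving the Direct Algorithm

A *rule* $(b,a,c)$ consists of two actions and a conjunction $c:\mathcal X\to\{0,1\}$ of $D$ literals. It modifies a deterministic policy $\pi$ by switching to $a$ wherever $\pi(x)=b$ and $c(x)=1$.

To see why a good rule exists, draw each literal from an equal mixture of $\mu_a$ and the negation of $\mu_b$. The conjunction then holds with probability

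$$q_{ab}(x)^D,\qquad q_{ab}(x)=\tfrac12+\tfrac14\big(F_a(x)-F_b(x)\big).\tag{1}$$

Once $D$ is a large multiple of $\gamma^{-1}\log K$, the probability for $a=a^*(x)$ dominates the sum over all other $a$. A random rule therefore almost always switches to the target's action, if it switches at all.

For a perfect target, we add an idle action $\bot$ with known reward $\hat r_i(\bot)=r(x,\bot)=1-\epsilon/2$. This acts as a reward translation (Joachims et al., 2018). We set $\Delta=1$ in that case. In both cases, let

$$\epsilon'=\frac{\min\{\epsilon,\Delta\}}4,\qquad D=\Big\lceil\frac4\gamma\ln\frac K{\epsilon'}\Big\rceil,\qquad\theta=\frac{\epsilon^2\,4^{-D}}{16K^2}.\tag{2}$$

> **Algorithm 1: Direct boosting**
>
> 1. Start with $\pi\equiv1$. For a perfect target, start with $\pi\equiv\bot$ and use only rules with $b=\bot$.
> 2. For each pair $(b,a)$, call the base learner to maximize, over conjunctions $c$, the gain
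> $$\frac1n\sum_i\mathbf 1\{\pi(x_i)=b\}\,c(x_i)\big(\hat r_i(a)-\hat r_i(b)\big).$$
> 3. If the best gain is at least $\theta$, apply that rule and return to step 2.
> 4. Otherwise, replace $\bot$ by action $1$ and output $\pi$.

### 4.2 Analysis of the Direct Algorithm

**Theorem 1.** *Suppose that the target has margin $\gamma$ and coverage $\tau$, and either has gap $\Delta$ or is perfect. Algorithm 1 has order $O(\gamma^{-1}\log(K/\epsilon'))$. Given*

$$n=(K/\epsilon')^{O(1/\gamma)}\,\tau^{-2}\log(2N/\delta)$$

*examples, with probability at least $1-\delta$ it makes $(K/\epsilon')^{O(1/\gamma)}$ calls and outputs a policy with $V(\pi)\ge V(\pi^*)-\epsilon$.*

The proof is in Appendix A. In the gap case, it shows that every policy with regret at least $\epsilon$ is improved by some rule. Thus, at this order, direct policy optimization has no bad local optima.

### 4.3 Surrogate Objective for Arbitrary Rewards

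With arbitrary rewards, switching to the target's action may help on some contexts and hurt on others. The uneven weights in (1) are then of no use, and we must approximate the target itself. The following identity makes this possible. Let $L=\lceil4/\gamma\rceil$ and $z_j=(2j-1)\gamma/4$.

**Lemma 1.** *Let $\sigma(u)=0$ for $u\le-\gamma/4$ and $\sigma(u)=1$ for $u\ge\gamma/4$. If $F$ has margin $\gamma$, then*

$$\mathbf 1\{a^*(x)=a\}=\prod_{j=1}^{L}\Big(1-\sum_{b\ne a}\sigma\big(F_b(x)-F_a(x)-z_j\big)\Big).\tag{3}$$

*Proof.* If $a$ wins, every argument of $\sigma$ is below $-\gamma/4$, so every factor equals one. Otherwise, the winner leads $a$ by some $d\in[\gamma,2]$, and some $z_j$ lies in $[d-3\gamma/4,\,d-\gamma/4]$. For this $j$, the winner's argument is at least $\gamma/4$ and every other argument is at most $-\gamma/4$. That factor is zero. ∎

Although (3) involves all $K$ scores, it expands into only $K^L$ signed products, each of at most $L$ comparisons. We can therefore search for the target among combinations of low-order hypotheses with bounded total weight.

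Let $\mathcal H$ be a class of $[-1,1]$-valued hypotheses that is closed under negation. Let $\Pi$ denote Euclidean projection onto the probability simplex. We maximize the concave objective

$$\hat U(G)=\frac1n\sum_i\Big[\hat r_i^\top G(x_i)-\frac K\epsilon\,\big\|G(x_i)-\Pi G(x_i)\big\|_2^2\Big]$$

over functions $G=(G_1,\dots,G_K)$ with each $G_a\in W\operatorname{conv}(\mathcal H)$, using Frank–Wolfe steps.

> **Algorithm 2: Surrogate boosting**
>
> 1. Set $G=0$ and $T=\lceil64K^2W^2/\epsilon^2\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - Set $y_i=\hat r_i-\frac{2K}\epsilon\big(G(x_i)-\Pi G(x_i)\big)$.
>    - For each $a$, call the base learner for $h_a\in\arg\max_{h\in\mathcal H}\sum_iy_i(a)h(x_i)$.
>    - Update $G\leftarrow\frac t{t+2}G+\frac{2W}{t+2}(h_1,\dots,h_K)$.
> 3. Output $\pi(\cdot\mid x)=\Pi G(x)$.

### 4.4 Base Learners

We use two hypothesis classes. Conjunctions of threshold tests give the smaller sample size, and products of base predictors give the smaller order.

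**Theorem 2.** *Suppose that the target has margin $\gamma$ and coverage $\tau$. Let the rewards be arbitrary, and write $\Lambda=\ln(K/\epsilon)$. For suitable $\mathcal H$ and $W$, Algorithm 2 achieves $V(\pi)\ge V(\pi^*)-\epsilon$ with probability at least $1-\delta$, using either*

1. *order $O(\gamma^{-4}\Lambda)$ and $K^{O(1/\gamma)}\epsilon^{-O(1)}\tau^{-2}\log(2N/\delta)$ examples and calls; or*
2. *order $D=O(\gamma^{-2}\Lambda\log(2\Lambda/\gamma))$ and $e^{O(D)}\tau^{-2}\log(2N/\delta)$ examples and calls.*

For linear policies, a kernel removes the need for an oracle.

**Corollary 1.** *Let the contexts lie in the unit ball of $\mathbb R^d$. Suppose that the scores $F_a(x)=w_a^\top x$, with each $\|w_a\|_2\le1$, have margin $\gamma$ at every context, and that the target has coverage $\tau$. For arbitrary rewards, a policy of value at least $V(\pi^*)-\epsilon$ can be learned with probability $1-\delta$ in time*

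$$(K/\epsilon)^{O(1/\gamma^3)}\,\mathrm{poly}\big(d,1/\tau,\log(1/\delta)\big).$$

Both results are proved in Appendix B.

## 5 LOWER BOUNDS

We now show that no booster does substantially better.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $\gamma\le1/100$ and $K\ge\gamma^{-C}$. Consider any booster of order $D\le K^{1/4}$ that uses $n\le2^K$ examples and at most $2^K$ calls. Each instance below has uniform logging, binary rewards, at most $2^{6K}$ base predictors, and an optimal policy with margin $\gamma$. Each conclusion holds with probability at least $1-2^{-K}$.*

1. *If $n\le K^{1/(100\gamma)}$, there is an instance on which the booster improves on the logging policy by at most $2^{-K}$. In this instance the target is perfect, every other action has mean reward at most $K^{-1/10}$ at every context, and the booster's value is at most $K^{-1/10}$.*
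2. *The same conclusion holds for all $n\le 2^K$ if $D\le(\ln K)/(100\gamma)$.*
3. *If $D\le(\ln K)/(100\gamma^2)$, there is an instance on which the booster's value is at most $V(\pi^*)-1/40$.*

The instances in parts 1 and 2 satisfy both hypotheses of Theorem 1, with a gap close to one. Parts 1 and 2 thus match Theorem 1. Part 1 also matches the first bound of Theorem 2, and part 3 matches the second up to a logarithmic factor. For large $C$, our algorithms meet the restrictions of Theorem 3 in the setting of Table 1, so the table follows.

The obstacle is specific to boosting. By Hoeffding's inequality, sampling $O(\gamma^{-2}\log(K/\epsilon))$ literals per action reproduces the target on a $1-\epsilon$ fraction of contexts. Exhaustive search over such ensembles therefore needs only $\mathrm{poly}(K,1/\gamma,1/\epsilon)$ examples on these instances.

**Idea of the construction.** Imagine building a score vector by repeatedly raising a random set of actions to a new top level, and stopping when the set has one element. A test that reads few scores has an expectation that is a low-degree polynomial in the size of each set. By polynomial extrapolation, we can cancel the event that $a$ wins against events in which $a$ is raised and then overtaken. We implement the cancellation by small changes in the rewards of losing actions.

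Each level multiplies the uncancelled remainder by $K^{-\Omega(1)}$, and there is room for $\Omega(1/\gamma)$ levels. This gives part 1. For part 2, we shrink the scores and reuse the levels, which costs a factor $6^D$ per pass. For part 3, we resolve the final tie by two-sided interpolation, which costs only $e^{O(\gamma D)}$. Finally, we hide the relevant predictors among independent copies. Appendices C and D give the proofs.

## 6 CONCLUSIONS AND FUTURE WORK

A margin at every context, together with coverage of the target, is enough for off-policy boosting. With many actions, the worst-case black-box cost is $K^{\Theta(1/\gamma)}$ examples. A reward gap or a perfect target reduces the order that the base learner needs, but leaves this exponent unchanged up to a constant.

Several questions remain. Our bounds are not claimed to be tight when $K$ is small relative to $1/\gamma$, and we have not optimized the constants. For arbitrary rewards, we have not closed the logarithmic gap in the order, or attained the best order and the best sample size together. The upper bounds do not cover targets that violate the margin on some contexts. The lower bounds do not cover algorithms that exploit the internal structure of a particular base class.

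## A ANALYSIS OF DIRECT BOOSTING

We first prove a weak learning property, and then transfer it to the sample.

**Lemma 2.** *Use the parameters in (2), and let $\pi$ be deterministic. If the target has gap $\Delta$ and $V(\pi^*)-V(\pi)\ge\epsilon$, then some rule increases $V$ by at least $2\theta$. If the target is perfect and $\Pr\{\pi(x)=\bot\}\ge\epsilon/2$, then some rule with $b=\bot$ does so.*

*Proof.* Set $F_\bot=0$, which is the mean of a random literal $\pm\phi$. For each permitted pair $(b,a)$, draw the conjunction described in (1). We sum the expected gains over all pairs. A context $x$ whose current action $b=\pi(x)$ may be switched contributes

$$\Gamma(x)=\sum_aq_{ab}(x)^D\big(r(x,a)-r(x,b)\big).$$

Write $q_*=q_{a^*(x),b}(x)$ and $g(x)=r(x,a^*(x))-r(x,b)$. For $a\ne a^*(x)$, the margin gives $q_{ab}(x)\le q_*-\gamma/4\le q_*(1-\gamma/4)$. Since $Ke^{-\gamma D/4}\le\epsilon'$,

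$$\Gamma(x)\ge q_*^D\,\big(g(x)-\epsilon'\big).$$

Consider the gap case. If $b=a^*(x)$, then $q_*=1/2$. Otherwise, $q_*\ge1/2$ and $g(x)\ge\epsilon'$. Either way, $\Gamma(x)\ge2^{-D}(g(x)-\epsilon')$. The expected gains therefore sum to at least $\frac34\epsilon2^{-D}$.

In the perfect case, only contexts with $b=\bot$ contribute. There $g(x)=\epsilon/2$ and $q_*\ge1/4$, so the expected gains sum to at least $4^{-D}(\epsilon/4)(\epsilon/2)$.

There are at most $K^2$ pairs, so in both cases some rule has gain at least $2\theta$. ∎

**Proof of Theorem 1.** Let $T=\lceil2/\theta\rceil$. At most $P=(K^2(2N)^D+1)^{T+1}$ policies can be reached with at most $T+1$ rules. By Hoeffding's inequality, $n\ge8\tau^{-2}\theta^{-2}\ln(2P/\delta)$ examples estimate all of their values within $\theta/4$, with probability at least $1-\delta$. This sample size has the stated form.

On this event, each applied rule increases $V$ by at least $\theta/2$, so at most $T$ rules are applied. At termination, every rule has true gain below $3\theta/2$. In the gap case, Lemma 2 completes the proof.

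In the perfect case, Lemma 2 gives $\Pr\{\pi(x)=\bot\}<\epsilon/2$. The value started at $1-\epsilon/2$ and has only increased. Replacing $\bot$ loses less than $\epsilon/2$. ∎

## B ANALYSIS OF SURROGATE BOOSTING

Set $\eta=\epsilon/(8K)$. We say that $(\mathcal H,W)$, with $W\ge1$, *approximates the target* if each function $\mathbf 1\{a^*(x)=a\}$ is uniformly within $\eta$ of some $G_a^*\in W\operatorname{conv}(\mathcal H)$.

### B.1 From Approximation to Value

**Lemma 3.** *If $(\mathcal H,W)$ approximates the target, then Algorithm 2 achieves $V(\pi)\ge V(\pi^*)-\epsilon$ with probability at least $1-\delta$, given $\mathrm{poly}(W,K,1/\epsilon)\,\tau^{-2}\log(|\mathcal H|/\delta)$ examples.*

*Proof.* Let $U(G)=\mathbb E\hat U(G)$. We have $\|r(x,\cdot)\|_2\le\sqrt K$, and $\sqrt K\,v\le(K/\epsilon)v^2+\epsilon/4$ for all real $v$. Hence $V(\Pi G)\ge U(G)-\epsilon/4$ for every $G$. Also,

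$$U(G^*)\ge V(\pi^*)-K\eta-(K/\epsilon)K\eta^2\ge V(\pi^*)-\epsilon/4.$$

For a concave function with a $\lambda$-Lipschitz gradient on a convex set of diameter $R$, the error after $T$ Frank–Wolfe steps is at most $2\lambda R^2/(T+2)$ (Jaggi, 2013). In the empirical $L_2$ norm, we have $\lambda=2K/\epsilon$ and $R^2\le4KW^2$. So the output satisfies $\hat U(G)\ge\hat U(G^*)-\epsilon/4$.

The step sizes are fixed, so there are at most $|\mathcal H|^{KT}$ possible outputs. Each summand of $\hat U$ is bounded in magnitude by $W/\tau+(K/\epsilon)(\sqrt KW+1)^2$. By Hoeffding's inequality, the stated sample size ensures $|\hat U-U|\le\epsilon/8$ at $G^*$ and at all possible outputs, with probability at least $1-\delta$. The errors sum to $\epsilon$. ∎

### B.2 Proof of Theorem 2, Part 1

Let $\xi=\eta K^{-L}$ and $k=\lceil128\gamma^{-2}\ln(1/\xi)\rceil$. Draw $k$ literals from $\mu_b$ and $k$ from $\mu_a$, and test whether the difference of their averages at $x$ is at least $z_j$. In (3), replace each $\sigma(F_b(x)-F_a(x)-z_j)$ by the probability that this test passes. By Hoeffding's inequality, the two quantities differ by at most $\xi$ whenever the argument of $\sigma$ has magnitude at least $\gamma/4$.

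If $a$ wins, every factor now lies in $[1-K\xi,1]$, so the product is within $LK\xi\le\eta$ of one. If $a$ loses, the factor identified in Lemma 1 has magnitude at most $K\xi$, and every other factor has magnitude at most $K$. The product is then within $K^L\xi=\eta$ of zero.

Expand the product into $K^L$ terms. Using independent draws for different factors, each term is plus or minus the expectation of a conjunction of at most $L$ tests. Let $\mathcal H$ consist of these signed conjunctions, and let $W=K^L$. Then $(\mathcal H,W)$ approximates the target. The order is $D=2kL=O(\gamma^{-4}\Lambda)$, and $\log|\mathcal H|=O(D\log2N)$. Lemma 3 applies. ∎

### B.3 Proof of Theorem 2, Part 2

We choose a smooth $\sigma$ and share one degree budget among the factors of each product. We use two classical facts.

- *Jackson's theorem* (Cheney, 1966, Chapter 4). If $f\in C^k[-1,1]$ and $d\ge2k$, then some polynomial of degree at most $d$ is uniformly within $(\pi/d)^k\|f^{(k)}\|_\infty$ of $f$.
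- *Coefficient bound.* If a polynomial of degree $d$ is bounded by one on $[-1,1]$, then its absolute coefficients sum to at most $5^d$. Indeed, Bernstein's growth bound makes it at most $(1+\sqrt2)^d$ on the unit circle, and Cauchy's estimate bounds each coefficient by the same number.

**A smooth step.** Let $B=\lceil2\log_2((8K)^L/\eta)\rceil=O(\Lambda/\gamma)$ and $H=\sum_{i\le B+1}1/i$. Let $\sigma$ be the distribution function of a sum of $B+1$ independent variables, where the $i$th is uniform on $[-v_i,v_i]$ and $v_i=\gamma/(4iH)$. Since $\sum_iv_i=\gamma/4$, Lemma 1 applies.

Differentiating a convolution with a uniform density produces a difference quotient. Hence, for $1\le k\le B$,

$$\|\sigma^{(k)}\|_\infty\le\prod_{i\le k}v_i^{-1}\le(4kH/\gamma)^k.$$

All arguments in (3) lie in $[-5,5]$, so we put $f(v)=\sigma(5v)$. Let $d_0=\lceil130H/\gamma\rceil$. Jackson's theorem gives polynomials $P_k$ of degree at most $kd_0$ with $\|f-P_k\|_\infty\le2^{-k}$.

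Set $P_0=0$, $Q_k=P_k-P_{k-1}$ for $k\le B$, and $Q_{B+1}=f-P_B$. Then $f=\sum_{k=1}^{B+1}Q_k$ and $\|Q_k\|_\infty\le3\cdot2^{-k}$.

**Truncation.** Up to sign, each of the $K^L$ terms of (3) is a product of $l\le L$ values of $f$. Expand it into products $Q_{k_1}\cdots Q_{k_l}$, and keep those with $k_1+\dots+k_l\le B$. The kept products are polynomials of degree at most $D=Bd_0$. The discarded ones have total magnitude at most

$$2^{-B/2}\Big(3\sum_{k\ge1}2^{-k/2}\Big)^{l}\le2^{-B/2}8^L.$$

The total error is thus at most $(8K)^L2^{-B/2}\le\eta$.

**Weight.** Each argument $(F_b-F_a-z_j)/5$ is a combination of base predictors and a constant, with total weight at most one. By the coefficient bound, our approximation is a combination of products of at most $D$ base predictors, with total weight at most $W=(3K)^L5^D=e^{O(D)}$. Take $\mathcal H$ to be these signed products, and apply Lemma 3. ∎

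### B.4 Proof of Corollary 1

In the construction of $\sigma$ above, use equal widths $v_i=\gamma/(4(B+1))$. Jackson's theorem with $k=B$ gives a polynomial of degree $O(B/\gamma)$ within $2^{-B}$ of $f$. Substituting it in (3) incurs error at most $(2K)^L2^{-B}\le\eta$. The result is a polynomial in the scores. Its degree is at most $D=O(LB/\gamma)=O(\gamma^{-3}\Lambda)$, and its absolute coefficients sum to at most $(2K)^L5^D$.

Let $\psi(x)=(D+1)^{-1/2}(x^{\otimes j})_{j=0}^D$, and let $\mathcal H=\{\langle v,\psi(\cdot)\rangle:\|v\|_2\le1\}$. A product of at most $D$ scores lies in $\sqrt{D+1}\,\mathcal H$. So $(\mathcal H,W)$ approximates the target with $W=e^{O(D)}$.

The base learner's solution is the unit vector proportional to $\sum_iy_i(a)\psi(x_i)$. It can be evaluated in polynomial time with the kernel $(D+1)^{-1}\sum_{j\le D}(x^\top x')^j$.

It remains to replace the union bound in Lemma 3. The summands of $\hat U$ are bounded and Lipschitz in $G(x_i)$, with constants $\mathrm{poly}(W,K,1/\epsilon,1/\tau)$. By the vector contraction inequality (Maurer, 2016), their Rademacher complexity is at most $\sqrt2$ times the Lipschitz constant times $KW/\sqrt n$. This gives the required uniform convergence with polynomially many examples in these parameters and $\log(1/\delta)$. ∎

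## C HIDING AN ENSEMBLE FROM THE BASE LEARNER

In this appendix and the next, the parameters are as in Theorem 3. We take $C\ge20$ large enough that $K$ exceeds every absolute constant needed below.

A *score model* is a random pair $(s,r)\in[-1,1]^K\times[0,1]^K$ in which one coordinate of $s$, the *winner*, exceeds all others by at least $2\gamma$. We also require $\bar r_a=\mathbb Er_a\in[1/K,1/2]$ for all $a$. The model is *$\zeta$-hidden* if

$$\big|\mathbb E[(r_a-\bar r_a)f(s)]\big|\le\zeta$$

for every action $a$ and every polynomial $f$ of degree at most $D$ that is bounded by one on $[-1,1]^K$.

**Lemma 4.** *Fix a $\zeta$-hidden score model and a booster as in Theorem 3, with $nK\zeta\le1$. There is an instance with uniform logging, binary rewards, at most $2^{6K}$ base predictors and a margin-$\gamma$ target, with the following properties.*

1. *The target's action and the mean rewards are distributed as the winner and $r$, conditioned on an event of probability at least $1-8^{-K}$.*
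2. *With probability at least $1-2^{-K}$, the booster's policy has value at most $\max_a\bar r_a+8^{-K}$.*

*Proof.* A *block* consists of a draw of $(s,r)$ together with $K^2$ signs for each action $a$. Given $(s,r)$, all signs are independent, and those of action $a$ have mean $s_a$. A context consists of $2^{5K}$ independent blocks, and the base predictors are the signs.

Under $\mathbb P_J$, the reward of action $a$ is Bernoulli, with mean given by $r_a$ in block $J$. The target ensemble averages each action's signs in that block. Under $\mathbb P_0$, the reward is Bernoulli with mean $\bar r_a$, independently of the context.

**Few signs reveal little.** Fix a $D$-tuple $S$ of signs in block $J$, and let $v$ denote their values. For any function $u(v)\in[-1,1]$, the conditional mean $\mathbb E[u(v)\mid s,r]$ is a polynomial in $s$ of degree at most $D$, bounded by one on $[-1,1]^K$. Hence $\mathbb E|\mathbb E[r_a\mid v]-\bar r_a|\le\zeta$.

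The $\chi^2$-divergence of one observation $(a,R,v)$ under $\mathbb P_J$, relative to $\mathbb P_0$, is therefore

$$\mathbb E\,\frac{(\mathbb E[r_a\mid v]-\bar r_a)^2}{\bar r_a(1-\bar r_a)}\le2K\zeta.$$

For $n$ observations, the likelihood ratio has second moment at most $(1+2K\zeta)^n\le e^2$. Let $E$ be an event determined by these observations, the other blocks and the booster's randomness. By Cauchy–Schwarz,

$$\mathbb P_J(E)\le e\sqrt{\mathbb P_0(E)}.\tag{4}$$

**The base learner rarely returns block $J$.** Let $E_J$ be the event that some answer contains a sign from block $J$. Let $E_{J,S}$ be the same event for a modified run, in which the base learner may use only $S$ and the other blocks. We claim that $E_J=\bigcup_SE_{J,S}$.

If the original run never touches block $J$, then each modified run is identical to it. If it does touch block $J$, choose $S$ to contain the block-$J$ signs of the first such answer. The modified run then agrees with the original up to and including that answer. This proves the claim.

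There are $K^{3D}$ tuples $S$, and (4) applies to each $E_{J,S}\subseteq E_J$. Thus $\mathbb P_J(E_J)\le eK^{3D}\sqrt{\mathbb P_0(E_J)}$. A run touches at most $D2^K$ blocks, so some $J$ has $\mathbb P_0(E_J)\le D2^{-4K}$. For this $J$,

$$\mathbb P_J(E_J)\le eK^{3D}\sqrt D\,2^{-2K}\le2^{-K-1}.$$

Outside $E_J$, the output policy reads only other blocks. At a new context, its action is independent of block $J$, so its value is at most $\max_a\bar r_a$.

**Enforcing the margin.** Condition the context distribution on the event that all $K$ averages in block $J$ are within $\gamma/2$ of their means. The target then has margin $\gamma$ everywhere and selects the winner. By Hoeffding's inequality, the event fails with probability at most $2Ke^{-K^2\gamma^2/8}\le8^{-K}$. The conditioning therefore changes each policy's value by at most $8^{-K}$. It changes the law of the log by at most $n8^{-K}\le2^{-K-1}$ in total variation. ∎

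## D HIDDEN SCORE MODELS

For a signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, and $\|\nu\|$ for its total absolute mass. Set

$$m=D+1,\qquad t_0=\Big\lfloor\frac K{2m^2}\Big\rfloor,\qquad\mathcal T=\{t_0j^2:1\le j\le m\},$$

$$\rho=\sqrt{8m/t_0},\qquad M=\lfloor1/(4\gamma)\rfloor.$$

Every $t\in\mathcal T$ is at most $K/2$. Since $t_0\ge\sqrt K/16$ and $K$ is large, we have $1/K\le\rho\le K^{-1/9}$ and $7/t_0\le\min\{\rho,K^{-1/3}\}$. Also, $M\ge0.24/\gamma$.

### D.1 Extrapolation Formulas

**Lemma 5.** *There are coefficients such that every univariate polynomial $q$ of degree at most $D$ satisfies*

$$q(1)=\sum_{t\in\mathcal T}\beta_t\,q(t),\qquad q(0)=\alpha_1q(1)+\sum_{t\in\mathcal T}\alpha_t\,q(t).$$

*For $t\in\mathcal T$, we have $|\beta_t|\le2$ and $|\alpha_t|\le4/t$. Moreover, $\sum_{t\in\mathcal T}|\alpha_t|\le7/t_0$ and $|\alpha_1|\le2$.*

*Proof.* Interpolate on $\mathcal T$ and evaluate at $0$ or $1$. The Lagrange coefficient of $t_0j^2$ has magnitude at most

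$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

For evaluation at $0$, adding the node $1$ multiplies the coefficient of $t$ by $-1/(t-1)$. The remaining bounds follow from $\sum_jj^{-2}<7/4$ and $\alpha_1=1-\sum_{t\in\mathcal T}\alpha_t$. ∎

We apply Lemma 5 to the following operation. Fix an action $a$ and a level $\lambda$. Let $\mathsf R_{\lambda,t}$ choose $t$ actions other than $a$ uniformly at random, and set their scores to $\lambda$. It acts linearly on signed measures over score vectors, and $\mathsf R_{\lambda,0}$ is the identity.

If $f$ is a polynomial of degree at most $D$, then $(\mathsf R_{\lambda,t}\nu)(f)$ is a polynomial in $t$ of degree at most $D$. To see this, note that a monomial involves some $j\le D$ eligible actions. The probability that exactly $i$ specified ones among them are chosen is $(t)_i(K-1-t)_{j-i}/(K-1)_j$, where $(t)_i$ is the falling factorial. Lemma 5 now gives

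$$\nu(f)=\alpha_1(\mathsf R_{\lambda,1}\nu)(f)+\sum_{t\in\mathcal T}\alpha_t(\mathsf R_{\lambda,t}\nu)(f).\tag{5}$$

We also use Chebyshev extrapolation. Interpolate a polynomial of degree $d\ge1$ at the $d+1$ extrema of the Chebyshev polynomial $T_d$, and evaluate at a real $z$ with $|z|>1$. The Lagrange coefficients alternate in sign, so their absolute values sum to

$$|T_d(z)|\le\big(|z|+\sqrt{z^2-1}\big)^d.\tag{6}$$

For $d=0$, a single node with coefficient one suffices.

### D.2 Proof of Theorem 3, Parts 1 and 2

Let $D'=0$ for part 1 and $D'=D$ for part 2. By (6), there is a finitely supported signed measure $\omega$ on $[0,1/2]$ such that $\omega(q)=q(1)$ whenever $\deg q\le D'$. Its mass $\Omega=\|\omega\|$ lies in $[1,6^{D'}]$. In both parts, $\Omega\rho^M<1$. For part 2, this holds because $(\ln6)/100<0.24/9$.

**The scores.** Let the levels $\lambda_1,\lambda_2,\dots$ cycle through $\frac12+2\gamma,\ \frac12+4\gamma,\ \dots,\ \frac12+2M\gamma$. Draw a stopping step $\kappa\ge1$ with

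$$\Pr\{\kappa=k\}=w_k\propto\rho^k\,\Omega^{\lfloor(k-1)/M\rfloor}.$$

These weights are summable because $\Omega\rho^M<1$. Start from the zero vector, and do the following for $k=1,\dots,\kappa$.

1. *Shrink.* If $k>1$ and $k\equiv1\pmod M$, draw $u_k$ from $|\omega|/\Omega$, multiply all scores by $u_k$, and set $\chi_k=\operatorname{sgn}\omega(\{u_k\})$. Otherwise, set $\chi_k=1$.
2. *Raise.* Set the scores of $t_k$ uniformly random actions to $\lambda_k$. Here $t_k$ is uniform on $\mathcal T$ for $k<\kappa$, and $t_\kappa=1$.

Let $s\in[0,1]^K$ be the final vector. Just before the raise at step $k$, all scores are at most $\lambda_k-2\gamma$. So the action raised at step $\kappa$ wins by at least $2\gamma$.

**The rewards.** Let $h_a=1$ if $a$ wins, and $h_a=0$ if $a$ was never raised. Otherwise, let $i<\kappa$ be the last step at which $a$ was raised, and put

$$h_a=-\alpha_1\,\frac{m\beta_{t_i}}{t_i}\prod_{k=i+1}^{\kappa-1}(m\alpha_{t_k})\prod_{k=i+1}^{\kappa}\frac{\chi_kK}{\rho\,(K-t_k)}.\tag{7}$$

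By Lemma 5, this quantity satisfies

$$|h_a|\le2\cdot\frac{2m}{t_0}\Big(\frac{4m}{t_0}\Big)^{\kappa-i-1}\Big(\frac2\rho\Big)^{\kappa-i}=\rho^{\kappa-i}\le\rho.$$

Define $r_a=\rho+(1-\rho)h_a$. The winner has mean reward one, and every other action has mean reward in $[0,2\rho]$.

**The cancellation.** Fix an action $a$ and a step $i$. The law of the vector just before the raise at step $i$ is the same for all $\kappa\ge i$. Let $\xi_i$ be that law after setting coordinate $a$ to $\lambda_i$. With $a$ excluded from all further raises, define

$$\nu_i=\sum_{t\in\mathcal T}\beta_t\,\mathsf R_{\lambda_i,t-1}\xi_i,$$

and, for $k>i$,

$$\psi_k=\alpha_1\mathsf R_{\lambda_k,1}\nu_k',\qquad\nu_k=\sum_{t\in\mathcal T}\alpha_t\,\mathsf R_{\lambda_k,t}\nu_k'.$$

Here $\nu_k'=\nu_{k-1}$ if step $k$ has no shrink. Otherwise, $\nu_k'$ is the image of $\omega\otimes\nu_{k-1}$ under $(u,y)\mapsto uy$. Since $7/t_0\le\rho$, Lemma 5 gives

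$$\|\nu_k\|\le2m\,w_k/w_i\qquad(k\ge i).\tag{8}$$

Now consider the contribution to $\mathbb E[h_af(s)]$ of histories in which $a$ is last raised at step $i$. Those with $\kappa=i$ contribute $(w_i/K)\,\xi_i(f)$.

For $\kappa=k>i$, fix the sizes $t_i,\dots,t_{k-1}$ and the shrink factors after step $i$. The probability of these choices, with $a$ raised at step $i$ and never again, is

$$w_k\,m^{-(k-i)}\,\frac{t_i}K\prod_{j=i+1}^k\frac{K-t_j}K\ \prod_{\text{shrinks }j\in(i,k]}\frac{|\omega(\{u_j\})|}{\Omega}.$$

Multiplying by (7), and using the definition of $w_k$, leaves

$$-\frac{w_i}K\,\alpha_1\beta_{t_i}\prod_{j=i+1}^{k-1}\alpha_{t_j}\prod_{\text{shrinks }j\in(i,k]}\omega(\{u_j\}).$$

These histories therefore contribute $-(w_i/K)\,\psi_k(f)$. The total contribution of step $i$ is

$$\frac{w_i}K\Big(\xi_i(f)-\sum_{k>i}\psi_k(f)\Big).\tag{9}$$

Let $\deg f\le D$. Lemma 5 gives $\xi_i(f)=\nu_i(f)$, and (5) gives $\nu_k'(f)=\psi_k(f)+\nu_k(f)$. Moreover, $\nu_k'(f)=\nu_{k-1}(f)$ if step $k$ has no shrink, or if $\deg f\le D'$.

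For $\deg f\le D'$, the sum in (9) thus telescopes, and its remainder tends to zero by (8). Since $|h_a|\le1$, we may sum over $i$ to obtain $\mathbb E[h_af(s)]=0$. Taking $f=1$ shows that $\bar r_a=\rho$. For part 2, it follows that the model is $0$-hidden.

For part 1, let $\deg f\le D$ and $|f|\le1$ on $[-1,1]^K$. There is no shrink during the first $M$ steps. For each $i\le M$, the terms of (9) with $\kappa\le M$ therefore telescope to $(w_i/K)\nu_M(f)$. By (8), this has magnitude at most $2mw_M/K$. Histories with $\kappa>M$ contribute at most $\Pr\{\kappa>M\}$ in total. Since $2mM\le K$ and $\Omega=1$,

$$|\mathbb E[h_af(s)]|\le\Pr\{\kappa\ge M\}=\rho^{M-1}.$$

So the model is $\zeta$-hidden with $\zeta=K^{-(M-1)/9}$. We have $(M-10)/9\ge0.14/(9\gamma)>1/(100\gamma)$, so $nK\zeta\le1$.

In both parts, Lemma 4 bounds the booster's value by $\rho+8^{-K}$, while the logging policy has value at least $\rho-8^{-K}$. Since $2\rho\le K^{-1/10}$ for large $K$, the claims follow. ∎

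### D.3 Proof of Theorem 3, Part 3

Let $y_0$ assign score $2\gamma$ to action $1$ and zero to the others. Call a vector in $[-1,1]^K$ *admissible* if some action other than $1$ wins by at least $2\gamma$. We first construct a finitely supported signed measure $\psi$ on admissible vectors such that

$$\|\psi\|\le4,\qquad\psi(f)=f(y_0)\ \text{ whenever }\deg f\le D.\tag{10}$$

Exclude action $1$ from all raises, and let $\lambda_k=2(k+1)\gamma$. Starting from the point mass $\nu_0$ at $y_0$, define for $1\le k\le M-1$

$$\psi_k=\alpha_1\mathsf R_{\lambda_k,1}\nu_{k-1},\qquad\nu_k=\sum_{t\in\mathcal T}\alpha_t\,\mathsf R_{\lambda_k,t}\nu_{k-1}.$$

By (5), $f(y_0)=\sum_k\psi_k(f)+\nu_{M-1}(f)$. Each $\psi_k$ is supported on admissible vectors. We also have

$$\sum_k\|\psi_k\|\le\frac2{1-7/t_0}\le3,\qquad\|\nu_{M-1}\|\le K^{-(M-1)/3}.$$

It remains to replace $\nu_{M-1}$. Each vector $y$ in its support lies in $[0,1/2]^K$ and has two actions $a,b\ne1$ tied at the top. So $y+u(e_a-e_b)$ is admissible whenever $2\gamma\le|u|\le1/2$, where $e_a$ denotes a coordinate vector.

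The even part of $u\mapsto f(y+u(e_a-e_b))$ is a polynomial in $u^2$ of degree at most $\lfloor D/2\rfloor$. Extrapolate it from $[4\gamma^2,1/4]$ to zero. By (6), this expresses $f(y)$ as a combination of values at admissible vectors. The coefficients do not depend on $f$, and their absolute values sum to at most

$$\Big(\frac{1+4\gamma}{1-4\gamma}\Big)^{D/2}\le e^{5\gamma D}\le K^{0.05/\gamma}.$$

Since $(M-1)/3\ge0.23/(3\gamma)>0.05/\gamma$, the replacement for $\nu_{M-1}$ has mass at most one. Adding it to $\sum_k\psi_k$ gives (10).

Now draw $s$ from $(\nu_0+4|\psi|)/Z$, where $Z=1+4\|\psi\|\le17$. Set $r_a=1/2$ for all $a\ne1$. Set $r_1=1$ at $y_0$, and $r_1=\frac14-\frac3{16}\operatorname{sgn}\psi(\{s\})$ elsewhere. The winner always has the largest mean reward. For $\deg f\le D$,

$$\mathbb E\big[(r_1-\tfrac14)f(s)\big]=\frac3{4Z}\big(f(y_0)-\psi(f)\big)=0.$$

The model is therefore $0$-hidden, with $\max_a\bar r_a=1/2$. The winner's expected reward is $\frac12+\frac1{2Z}\ge\frac12+\frac1{34}$. By Lemma 4, the booster's regret is at least $\frac1{34}-2\cdot8^{-K}\ge\frac1{40}$. ∎
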